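# From Conditional to Marginal Treatment Effects: Estimating Risk Ratios via Known Odds Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

A known conditional Risk Difference is turned into a marginal one by averaging. No such rule exists for ratios. We ask how accurately the marginal Risk Ratio can be estimated from $n$ observational records when the conditional effect is known exactly and the propensity score is arbitrary, subject to overlap. On collapsible scales, a classical imputation gives the rate $n^{-1/2}$ without any smoothness. We settle the remaining case, which includes the Odds Ratio. If the baseline risk and the covariate density have smoothness $\beta$ in dimension $d$, the minimax root mean squared error is, up to constants,
$$n^{-1/2}+\frac{n^{-3\beta/(2\beta+d)}}{\sqrt{\log n}}.$$
Root-$n$ estimation is therefore possible exactly when $\beta\ge d/4$. Below this threshold, the rate is the cube of the regression rate, improved by a logarithmic factor, and it is polynomially slower than the classical rate for quadratic functionals. The optimal estimator tapers its bias corrections linearly across resolutions and never estimates the propensity score. The matching lower bound hides confounding along a chain of about $\log n$ resolutions.

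## 1. Introduction

**Conditional effects in practice.** Adjusted analyses usually return a conditional effect. Logistic regression, for example, returns an Odds Ratio (OR) within covariate strata. Decisions about a population call instead for a marginal measure such as the Risk Ratio (RR), and the conversion depends on how baseline risk is distributed. Take a conditional OR of 9. If every patient has baseline risk 30%, the marginal RR is 2.65. If half have baseline risk 10% and half have 50%, it is 2.33.

**Marginal effects in observational data.** Boughdiri, Josse and Scornet (2025) study weighting, G-formula and doubly robust estimators of the marginal RR. They remark that estimates of a conditional ratio do not directly give the marginal ratio, in contrast with the Risk Difference (RD). We ask how wide this gap is. *If the conditional effect is known exactly, on some scale, how well can the marginal RR be estimated without any model for treatment assignment?*

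**Contributions.** Section 2 recalls why the problem is easy on collapsible scales. Section 3 treats the other scales and gives the exact minimax rate, including its logarithmic factor, for every $\beta>0$ and every $d$ (Theorem 3.2). We construct an estimator attaining this rate and show that it tolerates error in the conditional effect. For $\beta>d/4$ we prove asymptotic normality and obtain confidence intervals. The lower bound holds even for uniform covariates and a constant conditional OR different from one.

**Related work: conditional and marginal measures.** Huitfeldt et al. (2019) and Colnet et al. (2023) study collapsibility, and Kenah (2023) characterizes it by straight contour lines. Zhang and Yu (1998) convert an OR using a single baseline risk. Richardson et al. (2017) and Ge and Díaz (2026) estimate conditional ratios. Closest in setting, Boughdiri, Berenfeld, Josse and Scornet (2025) transport general measures through an *effect function*, a notion we borrow. Their efficiency analysis of that approach takes the target baseline risk as known. Here the baseline risk is unknown and must be learned from confounded data.

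**Related work: minimax theory.** The classical rate for smooth integral functionals is $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). For a counterfactual mean with an $\alpha$-smooth propensity score, root-$n$ estimation requires $\alpha+\beta\ge d/2$ (Robins et al., 2009), which becomes $\beta\ge d/2$ as $\alpha\to0$. Our estimator builds on higher-order influence functions (Robins et al., 2017) and on the truncated cubic statistics of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Our lower bound uses moment matching in the tradition of Lepski et al. (1999).

Recent papers obtain nonclassical bounds under a rough covariate density, for a variance (Aronow and Lopatto, 2026; Dobriban et al., 2026) and for a pointwise conditional effect (Hou and Li, 2026). Our rate arises even when the density is known. To our knowledge, this rate, the linear taper that attains it and the chain construction that proves its optimality are new.

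## 2. A Well-Known Estimator on Collapsible Scales

**Problem setting.** We observe $n$ i.i.d. copies of $Z=(X,T,Y)$. The covariate $X\in[0,1]^d$ has density $f$, and the treatment $T$ and outcome $Y$ are binary. Let
$$e(x)=\mathbb P[T=1\mid X=x],\qquad \mu_{(t)}(x)=\mathbb E[Y^{(t)}\mid X=x],\qquad \psi_t=\mathbb E[Y^{(t)}].$$
We write $\mu=\mu_{(0)}$ for the baseline risk. The target is $\tau_{\rm RR}=\psi_1/\psi_0$.

**Assumption 2.1 (Observational study).** We have $Y=Y^{(T)}$ and $(Y^{(0)},Y^{(1)})\perp\!\!\!\perp T\mid X$. The function $e$ is measurable and satisfies $\eta\le e\le1-\eta$ for a fixed $\eta\in(0,1/2)$.

Fix nondegenerate compact intervals $I$ and $I^+\subset(0,1)$, with $I$ in the interior of $I^+$.

**Assumption 2.2 (Known conditional effect).** The baseline risk takes values in $I$, and
$$\mu_{(1)}(x)=h(x,\mu(x))$$
for a known $C^\infty$ function $h:[0,1]^d\times I^+\to(0,1)$ with $h'>0$. Primes denote derivatives in the second argument.

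A known conditional RD, RR or OR equal to $\theta(x)$ corresponds respectively to
$$h(x,m)=m+\theta(x),\qquad h(x,m)=\theta(x)m,\qquad h(x,m)=\frac{\theta(x)m}{1-m+\theta(x)m}.$$
Call $h$ *affine* if $h''=0$ on $[0,1]^d\times I$, and *curved* otherwise. The first two examples are affine. The third is curved unless $\theta\equiv1$.

Throughout, estimates of $\psi_0$ and $\psi_1$ are projected onto $I^+$ and $[0,1]$ before their ratio is taken.

**Definition 2.3 (Risk Ratio imputation estimator).** If $h(x,m)=h_0(x)+h_1(x)m$ for $m\in I$, set
$$\tilde Y^{(0)}=(1-T)Y+T\,\frac{Y-h_0(X)}{h_1(X)},\qquad \tilde Y^{(1)}=h_0(X)+h_1(X)\tilde Y^{(0)}.$$
The estimator $\hat\tau_{\rm RR,I}$ is the ratio of the sample means of $\tilde Y^{(1)}$ and $\tilde Y^{(0)}$.

This is the transformation used in structural nested mean models (Robins, 1994). We record its behavior for comparison.

**Proposition 2.4 (Asymptotic normality of $\hat\tau_{\rm RR,I}$).** *Under Assumptions 2.1 and 2.2 with $h$ affine, $\mathbb E(\hat\tau_{\rm RR,I}-\tau_{\rm RR})^2\le C/n$, where $C$ does not depend on $f$, $e$ or $\mu$. Moreover $\sqrt n(\hat\tau_{\rm RR,I}-\tau_{\rm RR})\to\mathcal N(0,V_h)$ in distribution, where*
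$$\psi_0^2V_h=\operatorname{Var}\big(\mu_{(1)}-\tau_{\rm RR}\,\mu_{(0)}\big)+\mathbb E\Big[(h'-\tau_{\rm RR})^2\Big((1-e)\sigma_0^2+\frac{e\,\sigma_1^2}{h'^2}\Big)\Big].\tag{1}$$
*Here $\sigma_t^2=\mu_{(t)}(1-\mu_{(t)})$, $h'=h'(X,\mu(X))$, and the other functions are evaluated at $X$.*

The first term of (1) gives the oracle G-formula variance of Boughdiri, Josse and Scornet (2025). The second comes from replacing the baseline risk by imputed outcomes.

## 3. Risk Ratio Estimation on Non-Collapsible Scales

If $e$ is known, inverse propensity weighting has rate $n^{-1/2}$ for every $h$. If $h$ is affine, imputation has that rate for every $e$. The difficulty below therefore requires both unknown assignment and curvature.

Let $q=\lfloor\beta\rfloor$. Write $g\in\mathcal H^\beta(B)$ if, on every axis-parallel cube of side $s$ in $[0,1]^d$, the function $g$ is uniformly within $Bs^\beta$ of a polynomial of degree at most $q$. This is Hölder smoothness for noninteger $\beta$ and Zygmund smoothness for integer $\beta$.

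**Assumption 3.1 (Smoothness).** For fixed $\beta>0$ and $B\ge1$, we have $\mu,f\in\mathcal H^\beta(B)$ and $1/B\le f\le B$.

Let $\mathcal P_\beta$ be the set of laws satisfying Assumptions 2.1, 2.2 and 3.1.

**Theorem 3.2 (Exact minimax rate).** *If $h$ is curved, then as $n\to\infty$,*
$$\inf_{\hat\tau}\sup_{P\in\mathcal P_\beta}\big(\mathbb E_P(\hat\tau-\tau_{\rm RR})^2\big)^{1/2}\;\asymp\;\rho_n:=n^{-1/2}+\frac{n^{-3\beta/(2\beta+d)}}{\sqrt{\log n}}.$$

The theorem combines Propositions 3.4 and 3.6. For $\beta=d/8$, the optimal exponent is $3/10$. The squared regression error that bounds the bias of a first-order correction has exponent $1/5$. The classical exponent $1/3$ for quadratic functionals is unattainable.

### 3.1 Risk Ratio tapered estimator (RR-T)

Let $\Pi_j$ be the orthogonal projection in $L^2([0,1]^d)$ onto functions that are polynomials of degree at most $q$ on each dyadic cube of side $2^{-j}$. We call these the cubes of level $j$, and we identify projections with their kernels. Given integers $J$ and $L\ge1$, set
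$$D_0=\Pi_J,\qquad D_j=\Pi_{J+j}-\Pi_{J+j-1}\ \ (j\ge1),\qquad w_j=(1-j/L)_+ .$$
Take $J$ maximal subject to $2^{Jd}\le n$ if $\beta\le d/4$, and subject to $2^{Jd}\le n/\log n$ otherwise. Take
$$L=\max\Big\{1,\Big\lceil\frac{d-4\beta}{d(2\beta+d)}\log_2n\Big\rceil\Big\}.$$

Split the sample into five equal folds, discarding at most four records. Denote their empirical means by $\mathbb P_0,\dots,\mathbb P_4$.

Fold 0 provides two pilot estimates in the range of $\Pi_{J_0}$, where $2^{J_0}\asymp(n/\log n)^{1/(2\beta+d)}$. They are the least squares fit $\hat\mu$ among controls and $\hat f(x)=\mathbb P_0[\Pi_{J_0}(x,X)]$. If $\hat\mu$ is not unique or leaves $I^+$, or if $\hat f$ leaves $[1/(2B),2B]$, replace the pair by a constant in $I$ and the constant 1.

To estimate $\psi_0$, take $G(x,m)=m$. To estimate $\psi_1$, take $G=h$. With $G$, $h$ and their derivatives evaluated at $(X,\hat\mu(X))$, define
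$$g_i=\frac{\partial_m^iG}{i!},\qquad \kappa_i=\frac{\partial_m^ih}{i!\,h'},\qquad R=(1-T)\big(Y-\hat\mu(X)\big)+T\,\frac{Y-h}{h'},$$
$$W_i=g_i-Tg_1\kappa_i\ \ (i=2,3),\qquad \widetilde W=W_3-2T\kappa_2W_2 .$$
For $s=2,3,4$, let $\hat u_j^{(s)}(x)=\mathbb P_s\big[D_j(x,X)R/\hat f(X)\big]$.

**Definition 3.3 (Crossfitted RR-T).** For each choice of $G$, compute
$$\hat\psi=\mathbb P_1\Big[g_0+g_1R+2W_2R\sum_{l\ge0}w_l\hat u^{(2)}_l-W_2\sum_{j,l\ge0}w_{j+l}\hat u^{(2)}_j\hat u^{(3)}_l+\widetilde W\hat u^{(2)}_0\hat u^{(3)}_0\hat u^{(4)}_0\Big],\tag{2}$$
where the $\hat u_j^{(s)}$ are evaluated at $X$. Average over the five cyclic permutations of the folds to obtain $\hat\psi_0$ and $\hat\psi_1$. Set $\hat\tau_{\rm RR,T}=\hat\psi_1/\hat\psi_0$.

**Proposition 3.4 (Risk of $\hat\tau_{\rm RR,T}$).** *Uniformly over $\mathcal P_\beta$, the root mean squared error of $\hat\tau_{\rm RR,T}$ is at most $C\rho_n$. If the identity in Assumption 2.2 is weakened to*
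$$\sup_x|\mu_{(1)}(x)-h(x,\mu(x))|\le\Delta_n\le n^{-\beta/(2\beta+d)},$$
*it is at most $C(\rho_n+\Delta_n)$.*

To see the idea, let $u=\mu-\hat\mu$. The residual $R$ has conditional mean $u+O(u^2)$ in both arms, so no propensity weights are needed. The leading remainder is $\int au^2$, where $a$ involves $e$ and may be arbitrarily rough.

The third and fourth terms of (2) remove the part of this integral coming from $(D_ju)(D_lu)$, up to the factor $1-w_j-w_l+w_{j+l}$. With a linear taper, this factor is zero for $j+l\le L$ and of order $1/L$ just beyond. There are about $L$ such boundary terms, and they are almost orthogonal. This produces the gain $L^{-1/2}$.

**Proposition 3.5 (Asymptotic normality of $\hat\tau_{\rm RR,T}$).** *If $\beta>d/4$ and $P\in\mathcal P_\beta$, then $\sqrt n(\hat\tau_{\rm RR,T}-\tau_{\rm RR})\to\mathcal N(0,V_h)$ in distribution, with $V_h$ as in (1). Let $\hat\varphi_t$ denote the crossfitted values of $g_0+g_1R$ for $\psi_t$. The empirical variance $\hat V_h$ of $(\hat\varphi_1-\hat\tau_{\rm RR,T}\hat\varphi_0)/\hat\psi_0$ is consistent for $V_h$.*

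When $V_h>0$, the interval $\hat\tau_{\rm RR,T}\pm z_{1-\alpha/2}(\hat V_h/n)^{1/2}$ thus has asymptotic coverage $1-\alpha$.

### 3.2 Optimality of RR-T

**Proposition 3.6 (Lower bound).** *If $h$ is curved, there is $c>0$ such that, for all large $n$ and every estimator $\hat\tau$,*
$$\sup_{P\in\mathcal P_\beta:\ f\equiv1}\mathbb P_P\big(|\hat\tau-\tau_{\rm RR}|\ge c\rho_n\big)\ge1/5.$$

The proof correlates the propensity score with the product of two oscillations of the baseline risk, one coarse and one fine. For a single record, this imitates a shift in baseline risk. Pairs of records would reveal the correlation at the coarse resolution, so we cancel it there with a second product. That creates a discrepancy at another resolution, which we cancel with a third product, and so on. The chain closes after about $\log n$ steps.

## 4. Conclusion

The scale on which a conditional effect is known determines how much it tells us about the marginal Risk Ratio. An affine effect function removes the need to model treatment assignment or baseline risk. With a curved one, root-$n$ estimation requires baseline smoothness $d/4$, and Theorem 3.2 gives the exact cost of having less. The upper bound holds for $\psi_0$ and $\psi_1$ separately, so it also covers the marginal RD and OR.

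These results are asymptotic, and we report no numerical experiments. The tuning uses $\beta$. We do not address adaptation to $\beta$, or the gain available when the propensity score is also smooth.

## Impact Statement

This work is theoretical. Its guarantees require the absence of unmeasured confounding and an accurate conditional effect for the population under study.

## Appendix

Constants $c,C>0$ depend only on $d,\beta,B,\eta,I,I^+$ and $h$, and $n$ is large. We write $k=2^{Jd}$ and $\delta=2^{-J\beta}$.

### A.1 Preliminary results

The kernel $\Pi_j(x,y)$ is bounded by $C2^{jd}$ and vanishes unless $x$ and $y$ lie in the same cube of level $j$. Hence $\|\Pi_jg\|_\infty\le C\|g\|_\infty$. Since $\Pi_j$ reproduces polynomials on each cube, $\|g-\Pi_jg\|_\infty\le C2^{-j\beta}$ for $g\in\mathcal H^\beta(B)$. The $D_j$ are mutually orthogonal projections, so
$$\int D_j(x,y)D_l(x,y)\,dy=\mathbf 1_{j=l}\,D_j(x,x),\qquad D_j(x,x)\le Ck2^{jd}.\tag{3}$$

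**Lemma A.1 (Pilots).** *Let $\zeta=(\log n/n)^{\beta/(2\beta+d)}$. With probability at least $1-C/n$, we have $\|\hat\mu-\mu\|_\infty+\|\hat f-f\|_\infty\le C\zeta$.*

*Proof.* Put $k_0=2^{J_0d}$. On a cube $Q$ of level $J_0$, let $\phi$ be a vector of orthonormal basis polynomials, extended by zero, so that $|\phi|\le C\sqrt{k_0}$. Let $p_Q$ be a polynomial of degree at most $q$ within $B2^{-J_0\beta}$ of $\mu$ on $Q$. By Bernstein's inequality and a union bound, the following hold for all $Q$ with probability at least $1-C/n$.

- The matrix $\mathbb P_0[(1-T)\phi\phi^\top]$ is within $C\sqrt{k_0\log n/n}=o(1)$ of its mean, whose eigenvalues are at least $\eta/B$.
- The vectors $\mathbb P_0[\phi]$ and $\mathbb P_0[(1-T)(Y-p_Q)\phi]$ are within $C\sqrt{\log n/n}$ of their means.

The mean of the last vector is $O(2^{-J_0\beta}k_0^{-1/2})$. Both errors are therefore at most $C(2^{-J_0\beta}+\sqrt{k_0\log n/n})\le C\zeta$. In particular, the pilots are not replaced by constants on this event. ∎

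For bounded functions $a,b,r$, write $r_j=D_jr$ and define
$$\Lambda_a(b,r)=2\sum_lw_l\int b\,r_l-\sum_{j,l}w_{j+l}\int a\,r_jr_l .$$

**Lemma A.2 (Linear taper).** *Suppose that $\|a\|_\infty\le C$, that $u$ is bounded, and that $u_j=D_ju$ satisfies $\|u_j\|_\infty\le C\delta2^{-j\beta}$ for $j\ge1$. Then*
$$\Big|\int au^2-\Lambda_a(au,u)\Big|\le C\delta^22^{-L\beta}L^{-1/2}.$$

*Proof.* Expanding $u=\sum_ju_j$ and symmetrizing, the difference equals $\sum_{j,l}t_{jl}\int au_ju_l$, where $t_{jl}=1-w_j-w_l+w_{j+l}$. This coefficient vanishes if $j=0$, $l=0$ or $j+l\le L$. Otherwise $0\le t_{jl}\le(j+l-L)/L$.

Fix $s>L$ and put $A_s=\delta^22^{-s\beta}$. For $s/2<l<s$, let $F_l=u_{s-l}u_l$, so that $\|F_l\|_\infty\le CA_s$. On a cube of level $J+l-1$, the function $u_{s-l}$ is a polynomial of degree at most $q$, and $u_l$ is orthogonal to all such polynomials. Thus $F_l$ integrates to zero on each of these cubes.

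Also, $F_l$ is a polynomial of degree at most $2q$ on each cube of level $J+l$. By equivalence of norms on polynomials, its gradient there is at most $CA_s2^{J+l}$. For $l'>l$, its oscillation on a cube of level $J+l'-1$ is therefore at most $CA_s2^{l-l'}$. Since $F_{l'}$ integrates to zero on such cubes,
$$\Big|\int F_lF_{l'}\Big|\le CA_s^22^{l-l'}.$$
Summing these inner products, and treating the possible term $j=l=s/2$ separately, gives
$$\Big\|\sum_{j+l=s}t_{jl}u_ju_l\Big\|_2\le C\,\frac{s-L}{L}\sqrt s\,A_s .$$
Apply Cauchy–Schwarz against $a$ and sum over $s>L$. ∎

For the lower bound, $L=2N\ge4$ will be even. Define a symmetric matrix $(M_{jl})_{0\le j,l\le L}$ whose nonzero entries, up to symmetry, are
$$M_{j,L-j}=1,\qquad M_{j,L-1-j}=-1\qquad(0\le j\le N-2),$$
$$M_{N-1,N+1}=M_{N,N+1}=\tfrac12,\qquad M_{N-1,N}=-\tfrac12 .$$
These entries form a path with alternating signs that ends in a triangle. By inspection,
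$$M_{jj}=0,\qquad \sum_jM_{jl}=\mathbf 1_{l=L},\qquad M_{jl}\ne0\ \Rightarrow\ |j+l-L|\le1.\tag{4}$$

**Lemma A.3 (A bounded function with prescribed correlations).** *Let $\omega_0,\dots,\omega_L$ be independent uniform signs. There are a constant $c_1>0$, independent of $L$, and a function $\phi:\{\pm1\}^{L+1}\to[-1,1]$ such that*
$$\mathbb E[\phi\mid\omega_0,\dots,\omega_{N-1}]=0,\qquad \mathbb E[\phi\,\omega_j\omega_l]=c_1L^{-1/2}2^{(j+l-L)\beta}M_{jl}\quad\text{for all }j,l.$$

*Proof.* We use the classical duality argument for lacunary systems. For $Q=\sum_{j<l}q_{jl}\omega_j\omega_l$, the inequality of Bonami (1970) states that $\|Q\|_4\le3\|Q\|_2$. By Hölder's inequality, $\|Q\|_2\le9\|Q\|_1$.

The numbers $c_{jl}=L^{-1/2}2^{(j+l-L)\beta}M_{jl}$ satisfy $\sum c_{jl}^2\le C$ by (4). Hence the linear form $Q\mapsto\sum_{j<l}q_{jl}c_{jl}$ is bounded by $C\|Q\|_1$. By Hahn–Banach, it is represented by a function $\phi_0$ with $\|\phi_0\|_\infty\le C$.

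Subtract $\mathbb E[\phi_0\mid\omega_0,\dots,\omega_{N-1}]$. Among the correlations with $j\ne l$, this can affect only those with $j,l<N$, which it sets to zero. They were already zero by (4). The case $j=l$ holds because the new function has mean zero. Rescale by a constant. ∎

### A.2 Proof of Proposition 2.4

For any $h$ satisfying Assumption 2.2, define
$$R^\star=(1-T)(Y-\mu)+T\,\frac{Y-\mu_{(1)}}{h'},\qquad \varphi_0=\mu+R^\star,\qquad\varphi_1=\mu_{(1)}+h'R^\star,$$
with $h'=h'(X,\mu(X))$. Then $\mathbb E[R^\star\mid X]=0$ and $\mathbb E[R^{\star2}\mid X]=(1-e)\sigma_0^2+e\sigma_1^2/h'^2$. Consequently
$$\mathbb E\varphi_t=\psi_t,\qquad \operatorname{Var}(\varphi_1-\tau_{\rm RR}\varphi_0)=\psi_0^2V_h.\tag{5}$$
If $h$ is affine, then $\varphi_t=\tilde Y^{(t)}$. These variables are bounded, and the ratio is Lipschitz on $[0,1]\times I^+$, which gives the risk bound. The central limit theorem and the delta method give the limit. ∎

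### A.3 Proofs of Propositions 3.4 and 3.5

Fix $G$ and one ordering of the folds. Condition on fold 0 and work on the event of Lemma A.1. Let $u=\mu-\hat\mu$ and $u_j=D_ju$. Since $J_0\le J$, we have $D_j\hat\mu=0$ for $j\ge1$. Therefore
$$\|u\|_\infty\le C\zeta,\qquad \|u_j\|_\infty\le C\delta2^{-j\beta}\ \ (j\ge1),\qquad \delta\le C\zeta .$$

**Bias.** For a statistic $S$, write $[S](x)=f(x)\,\mathbb E[S\mid X=x]$. Set
$$a=[W_2],\qquad b=[W_2R],\qquad\tilde b=[T\kappa_2W_2],\qquad r=[R/\hat f].$$
Taylor's formula gives, uniformly,
$$\mathbb E[R\mid X,T]=u+T(\kappa_2u^2+\kappa_3u^3)+O(\zeta^4).$$
It follows that
$$b=au+\tilde bu^2+O(\zeta^3),\qquad r=u+z\quad\text{with }\|z\|_\infty\le C\zeta^2.$$
Expanding $G(x,\mu(x))$ to third order, and using $[W_3]=[\widetilde W]+2\tilde b$, we obtain
$$\psi=\mathbb E[g_0+g_1R]+\int au^2+\int\big([\widetilde W]+2\tilde b\big)u^3+O(\zeta^4).$$
By independence of the folds,
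$$\mathbb E\hat\psi=\mathbb E[g_0+g_1R]+\Lambda_a(b,r)+\int[\widetilde W]\,r_0^3.\tag{6}$$

We compare these expressions in three steps. First, $r_0=u+O(\delta+\zeta^2)$, so
$$\int[\widetilde W](r_0^3-u^3)=O(\zeta^2\delta+\zeta^4).$$
Second, $\sum_lw_lr_l=u+O(\delta+L\zeta^2)$, so
$$\Lambda_a(b,r)-\Lambda_a(au,r)=2\int\tilde bu^3+O(\zeta^2\delta+L\zeta^4).$$
Third, with $z_l=D_lz$,
$$\Lambda_a(au,r)-\Lambda_a(au,u)=2\sum_{l<L}\int az_l\sum_{j\ge1}(w_l-w_{j+l})u_j-\sum_{j,l}w_{j+l}\int az_jz_l .$$
The term containing $u_0$ has cancelled, so this is $O(L\zeta^2\delta+L^2\zeta^4)$.

Since $L\le C\log n$ and $\delta\le C(\log n/n)^{\beta/d}$, all these remainders are $O(n^{-3\beta/(2\beta+d)-c})$. Lemma A.2 now yields
$$|\mathbb E\hat\psi-\psi|\le C\delta^22^{-L\beta}L^{-1/2}+Cn^{-3\beta/(2\beta+d)-c}.\tag{7}$$

**Variance.** Each of the last three terms in (2) is the average of a kernel $\Phi(Z_1,\dots,Z_p)$, with $Z_s$ taken from fold $s$. By Hoeffding's decomposition, its variance is at most
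$$C\sum_{\emptyset\ne S\subset\{1,\dots,p\}}n^{-|S|}v_S,\qquad v_S=\mathbb E\big[\mathbb E[\Phi\mid Z_s,\ s\in S]^2\big].$$
The density and all the statistics multiplying the projection kernels are bounded. We use $\|b\|_\infty+\|r\|_\infty\le C\zeta$ and
$$\Sigma:=\sum_jw_j^22^{jd}\le C2^{Ld}/L^2.$$

Suppose first that $|S|=1$. The conditional expectation is then a sum of at most $L^2$ terms. Each is built from bounded functions and projections and contains a factor $b$ or $r$. Thus $v_S\le CL^4\zeta^2$.

For $p=2$, equation (3) gives $v_{\{1,2\}}\le Ck\Sigma$.

For $p=3$, the projection part of the kernel is $\sum_{j,l}w_{j+l}D_j(X_1,X_2)D_l(X_1,X_3)$. By (3), orthogonality of the $r_l$, and $w_{j+l}\le w_j$,
$$v_{\{1,2\}}+v_{\{1,3\}}\le C\sum_jk2^{jd}\Big\|\sum_lw_{j+l}r_l\Big\|_2^2\le Ck\Sigma .$$
View $a$ as a multiplication operator. The operators $D_jaD_l$ are orthogonal for the Hilbert–Schmidt inner product, so
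$$v_{\{2,3\}}\le C\sum_{j,l}w_{j+l}^2\|D_jaD_l\|_{\rm HS}^2\le C\sum_jw_j^2\|D_ja\|^2_{\rm HS}\le Ck\Sigma .$$
Using (3) in both $X_2$ and $X_3$,
$$v_{\{1,2,3\}}\le Ck^2\sum_{j,l}w_{j+l}^22^{(j+l)d}\le Ck^2L\Sigma .$$

For $p=4$, the kernel is bounded by $Ck^3$ and vanishes unless all four points share a cube of level $J$. Hence $v_S\le Ck^{|S|-1}$.

Since $k\le n$, the sum of the last three terms in (2) has variance at most
$$C\,\frac{L^4\zeta^2}{n}+C\,\frac{k\,2^{Ld}}{n^2L}.\tag{8}$$
The remaining term $\mathbb P_1[g_0+g_1R]$ has variance at most $C/n$.

**Risk bound.** If $\beta<d/4$, then $k\asymp n$, $L\asymp\log n$, and
$$\delta^42^{-2L\beta}\asymp 2^{Ld}/n\asymp n^{-6\beta/(2\beta+d)}.$$
If $\beta\ge d/4$, then $L=1$, $\delta^2\le Cn^{-1/2}$ and $3\beta/(2\beta+d)\ge1/2$. In both cases, (7) and (8) bound the conditional mean squared error by $C\rho_n^2$.

Averaging over the five orderings preserves this bound. After projection onto $I^+$ and $[0,1]$, the event that some pilot fails contributes at most $C/n$. The ratio is Lipschitz, which proves the first claim of Proposition 3.4.

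Now change $\mu_{(1)}$ by at most $\Delta_n\le\zeta$. The law of the pilots is unchanged, and so are $a$ and $[\widetilde W]$. The quantities $\psi_1$, $\mathbb E[g_0+g_1R]$, $b$ and $r$ change by $O(\Delta_n)$. Hence (8) still holds, and (6) changes by $O(\Delta_n(1+L^2\zeta))=O(\Delta_n)$. This proves the second claim. ∎

**Asymptotic normality.** If $\beta>d/4$, then (7) is $o(n^{-1/2})$. Since $k\le n/\log n$ and $L=1$, (8) is $o(1/n)$. Moreover $g_0+g_1R$ is uniformly within $C\zeta$ of the function $\varphi_t$ of Section A.2. For each ordering of the folds, therefore,
$$\hat\psi-\psi_t=\mathbb P_1[\varphi_t]-\psi_t+o_P(n^{-1/2}).$$
Average over the orderings, then apply (5) and the delta method. The same uniform approximation and the law of large numbers give consistency of $\hat V_h$. ∎

### A.4 Proof of Proposition 3.6

The symbols $a,b,u,L$ are given new meanings in this section.

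**Step 1: a reference law.** Let $\bar\tau(m)=m^{-1}\int h(x,m)\,dx$. We claim that $h''(x,m)\big(h'(x,m)-\bar\tau(m)\big)$ is nonzero for some $x$ and some $m$ interior to $I$.

Suppose not. On the nonempty relatively open set where $h''\neq0$ and $m$ is interior to $I$, we then have $h'=\bar\tau(m)$, and hence $h''=\bar\tau'(m)$. Fix a value of $m$ occurring in this set, so that $\bar\tau'(m)\ne0$. The continuous function $h''(\cdot,m)$ takes values in $\{0,\bar\tau'(m)\}$, so it never vanishes. Thus $h'(\cdot,m)\equiv\bar\tau(m)$. This gives $m\bar\tau'(m)=\int h'(x,m)\,dx-\bar\tau(m)=0$, a contradiction.

Choose such a value $m_0$. From now on, $h'$ and $h''$ are evaluated at $(x,m_0)$. Set
$$\tau_0=\bar\tau(m_0),\qquad \kappa(x)=\frac{h''}{2h'} .$$
There is a dyadic cube $U$ on which $\kappa$ and $h'-\tau_0$ have constant signs and are bounded away from zero.

All laws below have $f\equiv1$. The reference law $P_0$ has $e\equiv1/2$ and $\mu\equiv m_0$. For $\mu=m_0+\gamma$, define
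$$H(x,\gamma)=\frac{h(x,m_0+\gamma)-h(x,m_0)}{h'}=\gamma+\kappa\gamma^2+O(\gamma^3).$$
Then
$$\tau_{\rm RR}-\tau_0=\frac{F}{\psi_0},\qquad F=\int\big(h'H(x,\gamma(x))-\tau_0\gamma(x)\big)\,dx.\tag{9}$$
The likelihood ratio of one record with respect to $P_0$ is
$$\ell=1+(e-\tfrac12)s_T+(1-e)\gamma\,s_0+eH(X,\gamma)\,s_1,\tag{10}$$
where, with $m_1=h(X,m_0)$,
$$s_T=4T-2,\qquad s_0=\frac{2(1-T)(Y-m_0)}{m_0(1-m_0)},\qquad s_1=\frac{2Th'\,(Y-m_1)}{m_1(1-m_1)}.$$

For the parametric bound, keep $e\equiv1/2$ and let $\gamma$ be $n^{-1/2}$ times a small nonnegative smooth bump supported in $U$. By (9), the target moves by at least $cn^{-1/2}$. By (10), the two laws of the sample are within total variation $1/2$. Le Cam's two-point argument gives the lower bound $cn^{-1/2}$. It remains to treat $\beta<d/4$.

**Step 2: coordinates in which confounding imitates a shift.** For small real numbers $v,u$, put
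$$e=\tfrac12+v-\tfrac\kappa4u,\qquad\gamma=u-\tfrac\kappa2u^2.\tag{11}$$
Then $H=u+\frac\kappa2u^2+O(u^3)$, and
$$(1-e)\gamma=\tfrac u2-vu+\tfrac\kappa2vu^2+O(u^3),\qquad eH=\tfrac u2+vu+\tfrac\kappa2vu^2+O(u^3).$$
With $\bar s=(s_0+s_1)/2$ and $s_*=\bar s-\kappa s_T/4$, equation (10) becomes
$$\ell=1+v\,s_T+u\,s_*+vu\,(s_1-s_0)+\kappa vu^2\,\bar s+O(u^3).\tag{12}$$
The function $\ell$ is affine in $v$ and smooth in $u$. Its expansion has no term in $u^2$ alone. For comparison, a pure shift with $e=1/2$ gives
$$\ell=1+\gamma\bar s+O(\gamma^2).\tag{13}$$

**Step 3: random fields on one cell.** Take $J$ maximal with $k=2^{Jd}\le n$, so that $\delta\asymp n^{-\beta/d}$. Call the cubes of level $J$ inside $U$ *cells*. Let $L=2N$ be the smallest even integer such that
$$2^{L(2\beta+d)}\ge A\,n^{1-4\beta/d},\tag{14}$$
where $A\ge1$ will be chosen in Step 5. The constants in Steps 3 to 5 do not depend on $A$. With $c_1$ from Lemma A.3, set
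$$\varepsilon=c_1\delta^22^{-L\beta}L^{-1/2}.$$
For fixed $A$, we have $\varepsilon\asymp\rho_n$ and $\sqrt n\,\varepsilon\to\infty$.

The fields below are written in coordinates that identify a cell with $[0,1)^d$. The functions $\kappa$, $h$ and the scores are still evaluated at the original covariate.

Fix smooth functions $\vartheta$ and $\chi$ with values in $[0,1]$. The function $\vartheta$ equals 1 on $[0,1]^d$ and is supported in $[-1,2]^d$. The function $\chi$ is nonzero and compactly supported in $(0,1)^d$. Let $\omega_{j,i}$, for $0\le j\le L$ and $i\in\mathbb Z^d$, be independent uniform signs, and write $\omega_j(x)=\omega_{j,\lfloor2^jx\rfloor}$. With $\phi$ from Lemma A.3, define
$$u(x)=\delta\chi(x)\sum_{j=0}^L2^{-j\beta}\sum_i\omega_{j,i}\,\vartheta(2^jx-i),\qquad v(x)=\phi\big(\omega_0(x),\dots,\omega_L(x)\big).$$
Then $|u|\le C\delta$ and $|v|\le1$.

Put $\Theta_j(x,y)=\vartheta(2^jy-\lfloor2^jx\rfloor)$. We have $\Theta_j(x,x)=1$, and $\Theta_j(x,y)=0$ when $|x-y|_\infty>2^{1-j}$.

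The expectation $\mathbb E[v(x)\omega_{j,i}\omega_{l,i'}]$ vanishes unless the two signs are distinct and both belong to $\{\omega_0(x),\dots,\omega_L(x)\}$. Lemma A.3 therefore gives
$$\Gamma(x;y,z):=\mathbb E[v(x)u(y)u(z)]=\varepsilon\chi(y)\chi(z)\sum_{j,l}M_{jl}\Theta_j(x,y)\Theta_l(x,z).$$
The row sums in (4) imply
$$\Gamma(x;x,z)=\varepsilon\chi(x)\chi(z)\Theta_L(x,z),\qquad\Gamma(x;x,x)=\varepsilon\chi(x)^2.\tag{15}$$

We also have $\int\Theta_j(x,y)\Theta_{j'}(x,y)\,dy\le C2^{-d\max(j,j')}$. If $M_{jl}M_{j'l'}\ne0$, then (4) gives
$$\max(j,j')+\max(l,l')\ge L-1+|j-j'|/2.$$
Each row of $M$ has at most three nonzero entries. Using (15) for the first integral below, and expanding the square in the second, we obtain
$$\iint\Gamma(x;x,z)^2\,dx\,dz+\iiint\Gamma(x;y,z)^2\,dx\,dy\,dz\le C\varepsilon^2L2^{-Ld}.\tag{16}$$

**Step 4: the priors.** By (14), $2^N\ge n^{c_0}$, where $c_0=(d-4\beta)/(2d(2\beta+d))>0$. Fix an integer $K\ge1$ with $c_0dK\ge2$ and $2K\beta\ge d$. Fix also a small $a_0>0$.

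Since Vandermonde matrices are invertible, there are finitely supported signed measures $\lambda_1,\lambda_2$ on $[-a_0,a_0]$ with
$$\int t^p\,d\lambda_i(t)=\mathbf 1_{p=i}\qquad(0\le p\le2K+1).$$
They do not depend on $n$. On each cell, define two signed measures on pairs of functions $(e,\gamma)$.

- $\nu_1$ is the image of $\lambda_1(da)\,\lambda_2(db)\,\mathbb P(d\omega)$ under (11), with $(v,u)$ replaced by $(av(x),bu(x))$.
- $\nu_2$ is the image of $\lambda_1(da)$ under $(e,\gamma)=(1/2,\ a\varepsilon\kappa\chi^2)$.

The measure $\nu=\nu_1-\nu_2$ has total mass zero, and its total variation is at most a constant $C_*$ common to all cells. Divide its positive and negative parts by $C_*$. Complete each to a probability measure by adding the same mass at $(1/2,0)$. The resulting measures satisfy $\pi_+-\pi_-=\nu/C_*$.

The two priors draw $(e,\gamma)$ independently on each cell, from $\pi_+$ or from $\pi_-$ respectively. Outside $U$, they set $(e,\gamma)=(1/2,0)$.

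We check that every draw lies in $\mathcal P_\beta$. We have $|e-1/2|\le Ca_0$ and $|\gamma|\le C\delta$. For small $a_0$ and large $n$, overlap holds, $\mu$ takes values in $I$, and $\ell\ge1/2$.

For smoothness, let $u_{[j]}$ be the level-$j$ summand of $u$, and write
$$u^2=\sum_ju_{[j]}\Big(u_{[j]}+2\sum_{l<j}u_{[l]}\Big).$$
By Leibniz's rule, in the original coordinates, $\gamma=\sum_{j=0}^L\gamma_j$ with
$$\|\partial^\alpha\gamma_j\|_\infty\le Ca_02^{(J+j)(|\alpha|-\beta)}\qquad(|\alpha|\le q+1).$$
Here the shifts from $\nu_2$ are included in $\gamma_0$. The cutoff $\chi$ makes each $\gamma_j$ smooth across cells.

On a cube of side $s$, replace $\gamma_j$ by its Taylor polynomial of degree $q$ when $2^{-(J+j)}\ge s$, and by zero otherwise. The two resulting geometric sums give a total error of at most $Ca_0s^\beta$. Thus $\mu\in\mathcal H^\beta(B)$ when $a_0$ is small.

**Step 5: the mixtures are close.** For $p\ge1$ records $Z_1,\dots,Z_p$ in one cell, with cell coordinates $x_1,\dots,x_p$, let
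$$\mathcal D_p=\int\prod_{i=1}^p\ell(Z_i)\,d\nu .$$
Let $\mathbb E_0$ denote expectation for independent records drawn from $P_0$ conditioned on this cell. We claim that
$$\mathbb E_0\mathcal D_p^2\le C^p\big(\varepsilon^2L2^{-Ld}+n^{-2}\big).\tag{17}$$

Under $\nu_1$, expand the product in $b$ to order $2K+1$. Its derivative of order $2K+2$ is at most $C^p\delta^{2K+2}$, so the remainder is $O(C^p/n)$. Integrating the Taylor polynomial against $\lambda_2$ leaves its coefficient of $b^2$. Since $\ell$ is affine in $v$, this coefficient is a sum of at most $C^p$ terms of the form
$$\sigma\,a^{|S|}\,u(x_{i'})u(x_{i''})\prod_{i\in S}v(x_i),\qquad S\subset\{1,\dots,p\},\tag{18}$$
where $\sigma$ depends only on the records and $|\sigma|\le C^p$. Integration against $\lambda_1$ removes every term except those with $|S|=1$ or $|S|\ge2K+2$.

*Terms with $|S|\ge2K+2$.* Join two of the $p$ points if their distance in the supremum norm is at most $2^{1-N}$. Suppose some $i\in S\setminus\{i',i''\}$ is isolated in this graph. Then the signs $\omega_N(x_i),\dots,\omega_L(x_i)$ occur in no factor of (18) other than $v(x_i)$. Averaging over them gives zero, by Lemma A.3.

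A nonzero contribution thus requires at least $2K$ non-isolated points, and hence a forest with $K$ edges. By a union bound over forests, this event has $\mathbb E_0$-probability at most $p^{2K}2^{(2-N)dK}\le C^pn^{-2}$. These terms contribute at most $C^pn^{-2}$ to the second moment.

*Terms with $|S|=1$.* By (12), their sum, averaged over $\omega$, is
$$\begin{aligned}&\sum_i(\kappa\bar s)(Z_i)\,\Gamma(x_i;x_i,x_i)+\sum_{i\ne i'}(s_1-s_0)(Z_i)\,s_*(Z_{i'})\,\Gamma(x_i;x_i,x_{i'})\\&\qquad+\frac12\sum_{i,i',i''\text{ distinct}}s_T(Z_i)\,s_*(Z_{i'})\,s_*(Z_{i''})\,\Gamma(x_i;x_{i'},x_{i''}).\end{aligned}\tag{19}$$

Under $\nu_2$, a Taylor expansion in $a$ to order $2K+1$, together with (13), gives
$$\int\prod_i\ell(Z_i)\,d\nu_2=\sum_i(\kappa\bar s)(Z_i)\,\varepsilon\chi(x_i)^2+O(C^p/n).$$
By (15), this cancels the first sum in (19). The other two sums are controlled by (16). This proves (17).

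Let $\mathbb Q_\pm$ be the two mixture laws of the whole sample. The allocation of records to cells has the same law under both. Given this allocation, the blocks of records in different cells are independent, and the records outside $U$ have the same law under both mixtures.

Since $\ell\ge1/2$, the squared Hellinger distance between the two laws of a block of size $p$ is at most $2^p\mathbb E_0\mathcal D_p^2/C_*^2$. Squared Hellinger distance is subadditive over products. A cell count $p$ is binomial with mean $n/k\le2^d$, so $\mathbb E[C^p]$ is bounded for each fixed $C$. Summing (17) over at most $k\le n$ cells gives
$$\mathrm{Hel}^2(\mathbb Q_+,\mathbb Q_-)\le C\big(n\delta^42^{-L(2\beta+d)}+n^{-1}\big)\le C\big(A^{-1}+n^{-1}\big).$$
Fix $A$ so large that the total variation distance is at most $1/2$ for all large $n$.

**Step 6: the targets are separated.** Write $F=\sum_QF_Q$ in (9), where $F_Q$ is the integral over the cell $Q$. Under $\nu_1$, the function $\gamma$ does not depend on $a$, and $\lambda_1$ has total mass zero. Hence $\int F_Q\,d\nu_1=0$. On the other hand,
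$$\int F_Q\,d\nu_2=\varepsilon\int_Q(h'-\tau_0)\kappa\chi^2+O(\varepsilon^2/k).$$
There are at least $ck$ cells, and the integrand has the same sign on all of them. Writing $\mathbb E_\pm$ for the prior expectations, we get
$$|\mathbb E_+F-\mathbb E_-F|\ge c\varepsilon .$$
The same calculation gives $|\mathbb E_+\psi_0-\mathbb E_-\psi_0|\le C\varepsilon$. Also $|F|\le C\delta=o(1)$. Therefore the numbers
$$\tau_\pm=\tau_0+\frac{\mathbb E_\pm F}{\mathbb E_\pm\psi_0}$$
satisfy $|\tau_+-\tau_-|\ge4c_2\varepsilon$ for some $c_2>0$.

Under either prior, $F$ and $\psi_0-m_0$ are sums of at most $k$ independent terms, each bounded by $C\delta/k$. Their variances are at most $C\delta^2/k=o(\varepsilon^2)$. By (9) and Chebyshev's inequality, $|\tau_{\rm RR}-\tau_\pm|\le c_2\varepsilon$ with prior probability tending to one.

Given an estimator $\hat\tau$, consider the test that selects whichever of $\tau_+$ and $\tau_-$ is nearer to $\hat\tau$. By Step 5, this test errs with probability at least $1/4$ under one of the two mixtures. Under that mixture, $|\hat\tau-\tau_{\rm RR}|\ge c_2\varepsilon$ with probability at least $1/4-o(1)$. The same lower bound then holds for some law in the support of the prior. Since $\varepsilon\asymp\rho_n$, the proof is complete. ∎
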